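\documentclass{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\Oracle}{\ensuremath{\mathsf{Oracle}}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\indic}[1]{\mathbf{1}\{#1\}}
\newcommand{\qed}{\hfill$\blacksquare$}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{A\!\!}

\begin{document}

\title{The Minimax Regret of Semi-Parametric Dynamic Contextual Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller posts prices to $n$ customers and sees only who buys. Each customer's log-valuation is linear in $d$ observed covariates, up to a residual whose distribution is unknown and non-parametric. For i.i.d.\ covariates and a revenue function with a quadratic peak, Shah, Blanchet and Johari obtained regret $O(d^{11/4}\sqrt n\log^{7/4}n)$ in time exponential in $d$. We show that the minimax regret is $\Theta(\sqrt n+d\log(en/d))$ for all $n\ge d$. In particular, the $\sqrt n$ term carries neither a power of the dimension nor a logarithm. We also give a polynomial-time policy with regret $O(\sqrt n+d\log n)$. Both upper bounds hold when an adaptive adversary chooses the covariates.
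\end{abstract}

\section{Introduction}

An online seller usually knows a good deal about a customer and a product before it quotes a price, but afterwards it learns only whether the sale took place. From this it must work out how valuations vary with the covariates, and how they are dispersed once the covariates are fixed. \citet{SBJ19} proposed a semi-parametric model of this problem, in which the valuation is $e^{\theta_0^\intercal X}Z$ for a covariate vector $X\in\mathbb R^d$, an unknown coefficient vector $\theta_0$, and a residual $Z$ of unknown distribution. Their policy, DEEP-C with Rounds, has regret $O(d^{11/4}\sqrt n\log^{7/4}n)$ over $n$ customers. To our knowledge this is still the best bound for the model.

We improve it in three respects. {\em First}, we find the minimax regret up to constants, jointly in $n$ and $d$:
$$\sqrt n+d\log(en/d).$$
The first term is unavoidable even if $\theta_0$ is known, and the second even if the distribution of $Z$ is known. Learning both costs no more than the sum.

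{\em Second}, we obtain regret $O(\sqrt n+d\log n)$ in polynomial time. DEEP-C maintains a grid whose size is exponential in $d$, and its scalable variants have either $\tilde O(n^{2/3})$ regret or a conjectured guarantee.

{\em Third}, we assume nothing about the distribution of the covariates. They may be chosen adaptively, and $\theta_0$ need not be identifiable. \citet{SBJ19} left the adversarial case as a conjecture.

The key observation is that revenue is flat at its peak. At any nearly optimal price, the expected revenue equals the {\em optimal} expected revenue up to a second-order error, whatever the distribution of $Z$. The logarithm of the optimal revenue is an affine function of $X$ with slope $\theta_0$. So every customer supplies a regression sample for $\theta_0$, and the bias of the sample is exactly the regret incurred on that customer. Our policy runs this regression online, while a one-dimensional bandit algorithm tunes the ratio of price to predicted revenue. Each of the two learners disturbs the other. We show that after a short first stage the disturbances are weak enough to be absorbed.

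\subsection{Related work}

{\bf Non-contextual dynamic pricing.} For a revenue function with a non-degenerate maximum, \citet{KL03} prove regret $O(\sqrt{n\log n})$ and a lower bound of $\Omega(\sqrt n)$. \citet{BR12} prove a $\sqrt n$ lower bound using an uninformative price, and a logarithmic one using the van Trees inequality. Our lower bound adapts these two arguments.

{\bf Contextual dynamic pricing.} The closest work is \citet{SBJ19}, whose model and benchmark we adopt. Most other work concerns {\em additive} valuations $\theta_0^\intercal X+Z$; see Table~\ref{table:related}. That is a different problem, because the optimal price is then an unknown nonlinear function of $\theta_0^\intercal X$.

\begin{enumerate}
\item When the residual distribution is known and log-concave, regret is logarithmic in $n$ \citep{JN19}. \citet{XW21} obtain $O(d\log n)$ for adversarial covariates by applying online Newton steps to the likelihood. We have no likelihood to work with.

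\item When it is unknown, the optimal exponent of $n$ is $2/3$ without shape constraints \citep{TGMP24,XW26}, and $3/5$ for twice smooth, strongly unimodal revenue \citep{WC25}. More smoothness helps \citep{GZMZ26}, and together with diverse covariates it can bring the exponent to $1/2$ \citep{CDFW26}. \citet{GZMZ26} also arrange for an estimation error to enter only at second order, through a correction to a local polynomial fit.

\item \citet{FHLXZ26} obtain $\tilde O(n^{(2\beta-1)/(4\beta-3)}+\sqrt{dn})$ for $\beta$-smooth residual distributions, under a quadratic growth condition like ours. They first localize the price and then run an adversarial bandit algorithm in a small region, and our two stages share this design. Their $\sqrt{dn}$ term comes from estimating $\theta_0$ with randomized exploratory prices. We avoid such a term by learning $\theta_0$ from nearly optimal prices.

\item \citet{CDFW24} obtain dimension-free regret over long horizons for a fully parametric linear demand model.
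\end{enumerate}

{\bf Learning techniques.} Steering a binary response toward a target rate goes back to \citet{RM51}. Our bandit component is Tsallis-INF \citep{AB09,ZS21}, and the device of bounding regret in terms of itself is that of \citet{ZS21}. We combine it with a discrete form of the inequality of \citet{Car34}, which avoids logarithmic factors. Our regression components are standard: the online Newton step \citep{HAK07} with the projection of \citet{LACL16}, and the Prod algorithm \citep{CMS07,GSE14}. We state their guarantees in the offset form of \citet{RS14}, and include the short proofs. What is new is the way the components are coupled, and the analysis of the coupling.

\begin{table}
\centering
\renewcommand{\arraystretch}{1.4}
\small
\begin{tabular}{|c||c|c|c|c|}
\hline
 & Valuation & Residual law & Covariates & Regret\\ \hline\hline
\citet{KL03} & -- & unknown & none & $O(\sqrt{n\log n})$\\ \hline
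\citet{XW21} & additive & known & arbitrary & $O(d\log n)$\\ \hline
\citet{FHLXZ26} & additive & unknown & arbitrary & $\tilde O(n^{\frac{2\beta-1}{4\beta-3}}+\sqrt{dn})$\\ \hline
\citet{SBJ19} & log-linear & unknown & i.i.d. & $O(d^{11/4}\sqrt n\log^{7/4}n)$\\ \hline
This paper & log-linear & unknown & adaptive & $\Theta(\sqrt n+d\log(en/d))$\\ \hline
\end{tabular}
\caption{Regret with binary feedback when the revenue function has a non-degenerate peak.}\label{table:related}
\end{table}

\section{Preliminaries}

This section sets out the model, the benchmark and our assumptions, and compares the assumptions with those of \citet{SBJ19}.

\subsection{Model}

Let $n\ge2$ and $d\ge1$. At time $t\in\{1,\ldots,n\}$ the platform sees a covariate vector $X_t$ in a known set $\X\subset[-\frac12,\frac12]^d$. The customer's valuation is
$$V_t=e^{\theta_0^\intercal X_t}Z_t,$$
where $\theta_0\in[0,1]^d$ is unknown and $Z_t>0$. The platform posts a price $p_t>0$, which may depend on its past observations, on $X_t$, and on a fresh random seed $U_t$. It observes $Y_t=\indic{V_t\ge p_t}$ and earns $p_tY_t$. Let $\G_t$ be the $\sigma$-field generated by $X_t$ and $(X_{t'},U_{t'},Z_{t'})_{t'<t}$.

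\begin{assumption}\label{A:noise}
The $Z_t$ have a common unknown distribution. For each $t$, $Z_t$, $U_t$ and $\G_t$ are mutually independent.
\end{assumption}

Thus $X_t$ may depend in any way on earlier covariates, prices and valuations.

\subsection{The oracle and regret}

Let $F(z)=z\P(Z_1\ge z)$. We suppose that $F$ attains its maximum at a point $z^*$, and write
$$q^*=\P(Z_1\ge z^*),\qquad p^*(x)=z^*e^{\theta_0^\intercal x},\qquad \mu(x)=q^*p^*(x).$$
The \Oracle{} knows $\theta_0$ and the distribution of $Z_1$, and posts the optimal price $p^*(X_t)$. It sells with probability $q^*$, which we call the optimal {\em conversion rate}, and its expected revenue is $\mu(X_t)$.

\begin{assumption}\label{A:bounds}
There are known $\alpha_1,\alpha_2>0$ such that $\alpha_1\le\mu(x)\le p^*(x)\le\alpha_2$ for all $x\in\X$.
\end{assumption}

This holds if all valuations lie in $[\alpha_1,\alpha_2]$, and it also allows unbounded residuals. For a price whose logarithm exceeds the optimal one by $u\in\mathbb R$, the relative loss of revenue and the probability of a sale are
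\begin{equation}\label{eq:DeltaS}
\Delta(u)=1-\frac{F(z^*e^u)}{F(z^*)}\in[0,1],\qquad S(u)=\P(Z_1\ge z^*e^u)=q^*e^{-u}(1-\Delta(u)).
\end{equation}
The regret $R_n$ is the revenue of the \Oracle{} minus that of the platform, on the same customers. With $u_t=\ln(p_t/p^*(X_t))$,
\begin{equation}\label{eq:regret}
\E[R_n]=\E\sum_{t=1}^n\mu(X_t)\Delta(u_t).
\end{equation}

\subsection{Smoothness assumption}

\begin{assumption}\label{A:peak}
There are known constants $0<a\le1\le b$ such that
$$a\min\{u^2,1\}\le\Delta(u)\le bu^2\qquad\text{for all }u\in\mathbb R.$$
\end{assumption}

This is a condition on the distribution of $Z_1$ alone, so $a$ and $b$ hide no dependence on $d$. It allows $F$ to have jumps and many local maxima. It holds for some $a,b$ whenever $z^*$ is the unique maximizer, $F''(z^*)$ exists and is negative, and $F(z)\to0$ as $z\to\infty$. Indeed, Taylor's theorem applies near $z^*$, and elsewhere the upper semicontinuous function $F$ stays bounded away from its maximum. Uniform, exponential and log-normal residuals are examples.

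\subsection{Connection to the assumptions of Shah, Blanchet and Johari}\label{sec:connection}

Let $r(z,\theta)=\E[e^{\theta_0^\intercal X_1}F(ze^{(\theta-\theta_0)^\intercal X_1})]$ be the expected revenue of the rule $x\mapsto ze^{\theta^\intercal x}$. \citet{SBJ19} work under the following conditions, and tune their policy using $\alpha_2,\kappa_1,\kappa_2$.
\begin{itemize}
\item[(S1)] $\{X_t\}$ and $\{Z_t\}$ are independent i.i.d.\ sequences with known supports $\X$ and $\mathcal Z=[z_-,z_+]\subset[0,1]$.
\item[(S2)] $\theta_0$ lies in a known compact connected set $\Theta\subset[0,1]^d$, and $0<\alpha_1\le ze^{\theta^\intercal x}\le\alpha_2$ on $\mathcal Z\times\Theta\times\X$.
\item[(S3)] For some $\kappa_1,\kappa_2>0$ and all $(z,\theta)\in\mathcal Z\times\Theta$,
$$\kappa_1\|(z-z^*,\theta-\theta_0)\|_\infty^2\le r(z^*,\theta_0)-r(z,\theta)\le\tfrac{\kappa_2}{d+1}\|(z-z^*,\theta-\theta_0)\|_2^2.$$
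\end{itemize}
Let $p_-(x)=z_-\min_{\theta\in\Theta}e^{\theta^\intercal x}$ and $p_+(x)=z_+\max_{\theta\in\Theta}e^{\theta^\intercal x}$ be the lowest and highest valuations that are possible a priori.

\begin{proposition}\label{prop:connection}
Conditions (S1)--(S3) imply A\ref{A:noise} and A\ref{A:bounds}. They also imply the following.
\begin{itemize}
\item[(i)] If $z_-<z^*<z_+$, then the inequalities in A\ref{A:peak} hold for some $a,b$.
\item[(ii)] If $\theta_0$ is an interior point of $\Theta$, then $z_-<z^*<z_+$.
\item[(iii)] If $\Theta$ is convex and $z^*\in\{z_-,z_+\}$, then $p^*$ equals $p_-$ or $p_+$ on $\X$.
\end{itemize}
\end{proposition}

The proof, with explicit $a$ and $b$, is in Appendix~\ref{app:connection}. Appendix~\ref{app:endpoints} extends our bounds to the degenerate case (iii). The only instances of (S1)--(S3) that we do not treat are those in which $\Theta$ is non-convex, $\theta_0$ is on its boundary, and $z^*$ is an endpoint of $\mathcal Z$, all at once.

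\section{Pricing policies}

Since $p^*(x)=\mu(x)/q^*$, it is enough to learn the function $\mu$ and the number $q^*$. Our policy, Tracking Revenue and Adjusting Conversion (TRAC), gives the first task to an online forecaster and the second to a bandit algorithm. We describe it for a generic forecaster and then give two variants. Put
$$q_0=\frac{\alpha_1}{\alpha_2},\qquad \I=\left[\ln\alpha_1-\tfrac12,\ \ln\alpha_2+\tfrac12\right],\qquad L=1+\ln\frac{\alpha_2}{\alpha_1},\qquad\Lambda=\left(\frac{b}{aq_0}\right)^{1/4}.$$
Then $q^*\in[q_0,1]$, the interval $\I$ has length $L\ge1$, and $\Lambda\ge1$. The tuning parameters are
\begin{equation}\label{eq:tuning}
\lambda=\frac{q_0}{64bL},\qquad\rho=\frac{aq_0}{2048\,b^3L},\qquad\epsilon=a\left(\frac{\rho q_0^2}{56bL}\right)^2,\qquad\sigma=\sqrt{\frac{\Lambda}{b}}\;n^{-1/4}.
\end{equation}

\subsection{TRAC policy}

A {\em forecaster} is a deterministic procedure that is called repeatedly. On its $k$th call it receives $x_k\in\X$, returns a forecast $f_k\in\I$, and then receives a signal $g_k\in[-2,2]$. A positive signal suggests that the forecast was too high. A {\em target} is a function $\phi(x)=\ln p^*(x)+c$ with $|c|\le\frac12$. By A\ref{A:bounds}, targets map $\X$ into $\I$.

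\begin{definition}\label{def:cost}
A forecaster has {\em cost} $D$ if, for every sequence of at most $n$ calls and every target $\phi$, the errors $\xi_k=f_k-\phi(x_k)$ satisfy
$$\sum_k\left(g_k\xi_k-\lambda\xi_k^2\right)\le\frac D\lambda .$$
\end{definition}

Given a forecaster of known cost $D$, let
$$M=\lceil L/\epsilon\rceil,\qquad m=\left\lceil\frac{2M^2}{\epsilon^2}\ln(6Mn)+\frac{MD}{\lambda\epsilon}\right\rceil .$$

{\bf Stage 1} finds $q^*$ to constant accuracy. Start $M$ copies of the forecaster, and assign copy $j$ the conversion rate $q_j=e^{-(j-1)\epsilon}$. At each time $t\le\min\{m,n\}$:
\begin{enumerate}
\item Draw $J_t$ uniformly from $\{1,\ldots,M\}$, and call copy $J_t$ on $X_t$ to get $f_t$.
\item Post $p_t=e^{f_t}$, and send that copy the signal $g_t=q_{J_t}-Y_t$.
\end{enumerate}
After time $m$, let $\hat\jmath$ be a copy that has earned the largest total revenue. Let $\bar q$ be the point of $[q_0,1]$ nearest to $\frac Mm\sum_{t\le m}Y_t\indic{J_t=\hat\jmath}$.

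{\bf Stage 2} uses one fresh copy of the forecaster. The {\em arms} are the integers $i$ with $|i\sigma|\le\rho$, and arm $i$ multiplies the forecast price by $e^{i\sigma}$. Set $B_{m+1,i}=0$ for each arm. At each time $t=m+1,\ldots,n$:
\begin{enumerate}
\item Call the forecaster on $X_t$ to get $f_t$.
\item Let $P_{t,i}=(t-m)/(B_{t,i}+\nu_t)^2$, where $\nu_t>-\min_iB_{t,i}$ is the unique number that makes $\sum_iP_{t,i}=1$. Draw an arm $I_t$ from $P_t$.
\item Post $p_t=e^{f_t+I_t\sigma}$, and send the forecaster the signal $g_t=\bar q-e^{I_t\sigma}Y_t$.
\item Set $B_{t+1,i}=B_{t,i}+\hat\ell_{t,i}$, where
$\displaystyle\hat\ell_{t,i}=\left(1-\frac{p_tY_t}{2\alpha_2}\right)\frac{\indic{I_t=i}}{P_{t,i}}.$
\end{enumerate}
In both stages $|g_t|\le2$ and $p_t\le\alpha_2e^{1/2+\rho}\le2\alpha_2$. Steps 2 and 4 of Stage 2 are Tsallis-INF. The signal in step 3 equals $e^{-f_t}(\bar qe^{f_t}-p_tY_t)$, so it compares the predicted revenue $\bar qe^{f_t}$ with the realized revenue. Because of the weight $e^{I_t\sigma}$, its mean depends on the arm only through $\Delta(u_t)$.

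\subsection{Variants of TRAC}

The variants differ only in the forecaster. Their formal definitions are in Appendix~\ref{app:defs}.

{\em Newton TRAC} makes affine forecasts and updates them by online Newton steps, at $O(d^2)$ arithmetic operations per call. There are at most $n^{1/4}+1$ arms. A time step therefore takes $O(d^2+n^{1/4})$ operations, plus the solution of the monotone scalar equation for $\nu_t$.

{\em Net TRAC} averages over a finite net of affine functions. It is not computationally efficient, but it attains the exact logarithmic factor when $d$ is close to $n$.

\section{Regret analysis}

Our main result is the following. It is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:upper}
Under A\ref{A:noise}, A\ref{A:bounds} and A\ref{A:peak}, Newton TRAC satisfies
$$\E[R_n]\le300\,\alpha_2\left(\frac{b\,\alpha_2}{a\,\alpha_1}\right)^{1/4}\sqrt n+C\alpha_2\,d\ln n,$$
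where $C$ is bounded by a fixed polynomial in $1/a$, $b$ and $\alpha_2/\alpha_1$. If $n\ge d$, Net TRAC satisfies the same bound with $d\ln(en/d)$ in place of $d\ln n$. More generally, TRAC with any forecaster of cost $D$ satisfies it with $D+\ln n$ in place of $d\ln n$.
\end{theorem}

Neither term can be improved, even for i.i.d.\ covariates. The proof of this is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,a,b,\alpha_1,\alpha_2>0$ with the following property. For every $n\ge d$ and every policy, some instance that satisfies both A\ref{A:noise}--A\ref{A:peak} and (S1)--(S3) has
$$\E[R_n]\ge c\left(\sqrt n+d\ln(en/d)\right).$$
\end{theorem}

First, the two theorems identify the minimax regret as $\Theta(\sqrt n+d\log(en/d))$. Newton TRAC attains it whenever $d\le n^{1-\delta}$ for a fixed $\delta>0$. Up to $\sqrt n/\log n$ covariates can be used with no change in the order of the regret from the problem without covariates. The rate is $o(\sqrt{dn})$ whenever $d$ and $n/d$ both grow.

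Second, the corresponding bound in \citet[Theorem 1]{SBJ19} is
$$16000\,\alpha_1^{-2}\alpha_2^2\kappa_1^{-2}\kappa_2^{3/2}\gamma^{3/4}d^{11/4}n^{1/2}\log^{7/4}n+5\alpha_2,$$
with a tuning parameter $\gamma\ge10\alpha_2^2$. Its constants depend further on $d$, since (S3) forces $\kappa_2\ge(d+1)\kappa_1$ when $z_-<z_+$. Ours depend only on the residual distribution and on $\alpha_1,\alpha_2$. The values of $a$ and $b$ that we derive from (S3) do, however, involve the distance from $z^*$ to the ends of $\mathcal Z$.

Finally, we have not optimized $C$, and the polynomial that our proof gives has high degree. The tuning \eqref{eq:tuning} is chosen to keep the analysis short, and is not a recommendation for practice.

\appendix

\section{Proof of Proposition~\ref{prop:connection}}\label{app:connection}

A\ref{A:noise} follows from (S1). By (S2), $z_->0$. Since $F(z)=z$ for $z\le z_-$ and $F(z)=0$ for $z>z_+$, we have $z^*\in\mathcal Z$ and $F(z^*)\ge z_-$. So (S2) gives A\ref{A:bounds}. Note also that
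\begin{equation}\label{eq:rDelta}
r(z^*,\theta_0)-r(z,\theta)=\E\left[\mu(X_1)\,\Delta\big(\ln(z/z^*)+(\theta-\theta_0)^\intercal X_1\big)\right].
\end{equation}

For (i), take $\theta=\theta_0$ in (S3). Whenever $z^*e^u\in\mathcal Z$, we get
$$\frac{\kappa_1(z^*)^2}{\alpha_2}(e^u-1)^2\le\Delta(u)\le\frac{\kappa_2}{(d+1)\alpha_1}(e^u-1)^2 .$$
Let $\delta=\min\{1,\ln(z^*/z_-),\ln(z_+/z^*)\}>0$. We have $|e^u-1|\ge\frac12\min\{|u|,1\}$ for all $u$, and $|e^u-1|\le2|u|$ for $|u|\le1$. When $z^*e^u\notin\mathcal Z$, the value $\Delta(u)$ lies between its value at the nearer endpoint and $1$. Hence A\ref{A:peak} holds with
$$a=\frac{\kappa_1(z^*\delta)^2}{4\alpha_2},\qquad b=\max\left\{\frac1{\delta^2},\frac{4\kappa_2}{(d+1)\alpha_1}\right\}.$$

For (ii) and (iii), suppose that the segment from $\theta_0$ to $\theta$ lies in $\Theta$, and put $Q=(\theta-\theta_0)^\intercal X_1$. By (S3) and \eqref{eq:rDelta}, $\E[\Delta(\eta Q)]=O(\eta^2)$ as $\eta\downarrow0$. If $z^*=z_-$, then $\Delta(u)=1-e^u$ for $u<0$, and dividing by $\eta$ shows that $Q\ge0$ almost surely. If $z^*=z_+$, then $\Delta(u)=1$ for $u>0$, so $Q\le0$ almost surely. In each case the inequality extends to every point of the support $\X$. For convex $\Theta$ it holds for all $\theta\in\Theta$, which is (iii). If $\theta_0$ is interior, it holds in all directions, so $X_1=0$ almost surely. This contradicts the lower bound in (S3), and proves (ii). \qed

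\section{Variants of TRAC: Formal Definitions}\label{app:defs}

In defining and analyzing forecasters we subtract the midpoint of $\I$ from all forecasts and targets. Then $\I=[-L/2,L/2]$, and each target is still an affine function with slope $\theta_0$.

\subsection{Newton TRAC}

Write $\tilde x=(d,x)\in\mathbb R^{d+1}$ and $\|w\|_A^2=w^\intercal Aw$. Let $A_0$ be the identity matrix and $\tilde w_1=0$. On call $k$, let $f_k$ be the point of $\I$ nearest to $\tilde w_k^\intercal\tilde x_k$, and set
$$w_k=\tilde w_k+\frac{f_k-\tilde w_k^\intercal\tilde x_k}{\tilde x_k^\intercal A_{k-1}^{-1}\tilde x_k}A_{k-1}^{-1}\tilde x_k .$$
Thus $w_k^\intercal\tilde x_k=f_k$, and $w_k$ is the projection of $\tilde w_k$ onto $\{w:w^\intercal\tilde x_k\in\I\}$ in the norm $\|\cdot\|_{A_{k-1}}$. After receiving $g_k$, set
$$A_k=A_{k-1}+\tilde x_k\tilde x_k^\intercal,\qquad\tilde w_{k+1}=w_k-\frac{g_k}{2\lambda}A_k^{-1}\tilde x_k .$$
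The inverse is maintained by rank-one updates. Newton TRAC uses this forecaster with $D=8d\ln n$.

\subsection{Net TRAC}

Let $\Phi$ be a finite set of functions from $\X$ to $\I$. The {\em net forecaster} starts with weights $\omega_1(\varphi)=1/|\Phi|$ and uses
$$f_k=\sum_{\varphi\in\Phi}\omega_k(\varphi)\varphi(x_k),\qquad\omega_{k+1}(\varphi)=\omega_k(\varphi)\left(1+\tfrac\lambda4\,g_k\,(f_k-\varphi(x_k))\right).$$
The weights stay positive because $\lambda L\le1$, and the choice of $f_k$ keeps their sum equal to one.

The affine functions from $\X$ to $\I$ form a ball of radius $L/2$ for the supremum norm, in a space of dimension at most $d+1$. By the usual volume argument this ball contains a $\tau$-net of size at most $(1+L/\tau)^{d+1}$. Net TRAC takes $\Phi$ to be such a net with $\tau=Ld/n$, and $D=9d\ln(en/d)$.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:main}

We state five lemmas and deduce the theorem from them. The lemmas are proved in Appendix~\ref{app:lemmas}.

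First, the forecasters have the costs that we assigned to them.

\begin{lemma}\label{lem:cost}
The Newton forecaster has cost $8d\ln n$. If every target is within $\tau$ of a member of $\Phi$, uniformly on $\X$, then the net forecaster has cost $4\ln|\Phi|+n\tau/L$. For the net used in Net TRAC and $n\ge d$, this is at most $9d\ln(en/d)$.
\end{lemma}

Second, the mean signal pushes the forecast toward a fixed target, whichever arm is played. A wrong arm has only a second-order effect.

\begin{lemma}\label{lem:signal}
Let $q>0$ be such that $s^*=\ln(q/q^*)$ satisfies $|s^*|\le\rho$, and let $\phi$ be the target $\ln p^*-s^*$. For $x\in\X$, $f\in\I$ and $|s|\le\rho$, put $\xi=f-\phi(x)$, $h=s-s^*$ and $u=\xi+h$, so that $e^{f+s}=p^*(x)e^u$. Then $\bar g=q-e^sS(u)$ satisfies
$$\bar g\,\xi\ \ge\ q\left(\frac{\xi^2}{16bL}-4b|\xi|h^2\right)\ \ge\ q\left(\frac{\xi^2}{32bL}-\frac{4b\rho}{a}\Delta(u)\right).$$
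\end{lemma}

Third, Stage 1 delivers a conversion rate to which Lemma~\ref{lem:signal} applies.

\begin{lemma}\label{lem:stage1}
Suppose that $m<n$. The event $\mathcal E=\{|\ln(\bar q/q^*)|\le\rho\}$ has probability at least $1-1/n$.
\end{lemma}

The last two lemmas concern Stage 2. Write $\E'$ for expectation conditional on $\G_{m+1}$. For $t>m$ and each arm $i$, let
$$s^*=\ln(\bar q/q^*),\qquad\xi_t=f_t-\ln p^*(X_t)+s^*,\qquad u_{t,i}=\xi_t+i\sigma-s^*,$$
so that $u_t=u_{t,I_t}$. The normalized regrets of the policy and of arm $i$, along the forecasts actually made, are
$$R=\frac1{\alpha_2}\E'\sum_{t>m}\mu(X_t)\Delta(u_t),\qquad R^{(i)}=\frac1{\alpha_2}\E'\sum_{t>m}\mu(X_t)\Delta(u_{t,i}).$$
Both are at most $n$, and A\ref{A:bounds} gives
\begin{equation}\label{eq:sumDelta}
\E'\sum_{t>m}\Delta(u_t)\le R/q_0 .
\end{equation}

Fourth, the forecast error exceeds a multiple of $D$ by only a small fraction of the regret.

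\begin{lemma}\label{lem:tracking}
On $\mathcal E$ we have $\displaystyle\E'\sum_{t>m}\xi_t^2\le\frac{D}{\lambda^2}+\frac{R}{8b}$.
\end{lemma}

Finally, the bandit algorithm competes with each arm at a cost of order $\sqrt n$, although the number of arms grows with $n$.

\begin{lemma}\label{lem:bandit}
For every arm $i$ we have $\frac34R\le R^{(i)}+146\Lambda\sqrt n$.
\end{lemma}

We now combine the lemmas. Suppose that $m<n$ and that $\mathcal E$ holds. Rounding $s^*/\sigma$ toward zero gives an arm $i^*$, determined by $\G_{m+1}$, with $|i^*\sigma-s^*|\le\sigma$. By A\ref{A:peak}, Lemma~\ref{lem:tracking} and the identity $bn\sigma^2=\Lambda\sqrt n$,
$$R^{(i^*)}\le2b\,\E'\sum_{t>m}\xi_t^2+2bn\sigma^2\le\frac{2bD}{\lambda^2}+\frac R4+2\Lambda\sqrt n .$$
Substituting this in Lemma~\ref{lem:bandit} gives $R\le296\Lambda\sqrt n+4bD/\lambda^2$.

Each term of \eqref{eq:regret} is at most $\alpha_2$. So Stage 1 contributes at most $\alpha_2m$, and by Lemma~\ref{lem:stage1} the complement of $\mathcal E$ contributes at most $\alpha_2$. Therefore
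$$\E[R_n]\le\alpha_2\left(296\Lambda\sqrt n+\frac{4bD}{\lambda^2}+m+1\right).$$
This is also true, trivially, when $m\ge n$. The quantities $1/\lambda$, $1/\epsilon$ and $M$ are bounded by polynomials in $1/a$, $b$ and $1/q_0$. Hence the last three terms in the bracket sum to at most $C(D+\ln n)$, which is the general bound. The other two bounds follow from Lemma~\ref{lem:cost} after enlarging $C$, because $\ln n\le d\ln(en/d)$ for $1\le d\le n$. \qed

\section{Proof of lemmas used in Theorem~\ref{thm:upper}}\label{app:lemmas}

{\noindent\bf Proof of Lemma~\ref{lem:cost}:} Write a target as $\phi(x)=w^\intercal\tilde x$ with $w=(w^{(0)},\theta_0)$. On $\X$ we have $|\phi(x)|\le L/2$ and $|\theta_0^\intercal x|\le d/2$. Thus $|w^{(0)}|\le L$ and $\lambda^2\|w\|_2^2\le1+d$.

Since $w^\intercal\tilde x_k\in\I$, the projection step gives $\|w_k-w\|_{A_{k-1}}\le\|\tilde w_k-w\|_{A_{k-1}}$. Expanding the update and using $g_k^2\le4$, we get
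$$\|\tilde w_{k+1}-w\|_{A_k}^2\le\|\tilde w_k-w\|_{A_{k-1}}^2+\xi_k^2-\frac{g_k\xi_k}\lambda+\frac{\tilde x_k^\intercal A_k^{-1}\tilde x_k}{\lambda^2}.$$
Also $\tilde x_k^\intercal A_k^{-1}\tilde x_k=1-\det A_{k-1}/\det A_k\le\ln(\det A_k/\det A_{k-1})$. Summing over $N\le n$ calls yields
$$\lambda\sum_k(g_k\xi_k-\lambda\xi_k^2)\le\lambda^2\|w\|_2^2+\ln\det A_N .$$
By Hadamard's inequality and $n\ge2$,
$$\ln\det A_N\le\ln(1+nd^2)+d\ln(1+n/4)\le d+(d+2)\ln n.$$
So the cost is at most $1+2d+(d+2)\ln n\le8d\ln n$.

For the net forecaster, fix $\varphi\in\Phi$ within $\tau$ of the target, and let $\xi'_k=f_k-\varphi(x_k)$. We have $|\lambda g_k\xi'_k/4|\le\frac12$, and $\ln(1+y)\ge y-y^2$ for $|y|\le\frac12$. Hence
$$0\ge\ln\omega_{N+1}(\varphi)\ge-\ln|\Phi|+\frac\lambda4\sum_k\left(g_k\xi'_k-\lambda(\xi'_k)^2\right).$$
The map $\xi\mapsto g_k\xi-\lambda\xi^2$ is $3$-Lipschitz on $[-L,L]$, so replacing $\xi_k'$ by $\xi_k$ changes the sum by at most $3n\tau$. The cost is therefore at most $4\ln|\Phi|+3\lambda n\tau\le4\ln|\Phi|+n\tau/L$. For Net TRAC this is at most $4(d+1)\ln(1+n/d)+d\le9d\ln(en/d)$. \qed

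\medskip
{\noindent\bf Proof of Lemma~\ref{lem:signal}:} Fix $h$. By \eqref{eq:DeltaS}, $\bar g=q\,\psi(\xi)$, where
$$\psi(\xi)=1-\frac{e^hS(\xi+h)}{q^*}=1-e^{-\xi}\big(1-\Delta(\xi+h)\big).$$
The first expression shows that $\psi$ is nondecreasing. Note that $|\xi|\le L$.

If $\xi\ge0$, then $\psi(\xi)\ge1-e^{-\xi}\ge\xi/(1+\xi)\ge\xi/(2L)$, and the first inequality follows. If $\xi<0$, let $y=|\xi|/(8bL)$, so that $y\le|\xi|$ and $y\le1/(8b)$. By monotonicity, $e^y\ge1+y$, and A\ref{A:peak},
\begin{align*}
-\psi(\xi)\ge-\psi(-y)&\ge(1+y)\big(1-\Delta(h-y)\big)-1\\
&\ge y-2\Delta(h-y)\ge y-4by^2-4bh^2\ge\frac y2-4bh^2 .
\end{align*}
Multiplying by $|\xi|$ gives the first inequality again.

For the second inequality, let $\bar u=\min\{|u|,1\}$. Since $|h|\le2\rho\le1$ and $|h|\le|\xi|+|u|$, we have $|h|\le|\xi|+\bar u$. Therefore
$$4b|\xi|h^2\le8b\rho\,|\xi|(|\xi|+\bar u)\le12b\rho\,\xi^2+4b\rho\,\bar u^2 .$$
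It remains to use $12b\rho\le1/(32bL)$ and $\bar u^2\le\Delta(u)/a$. \qed

\medskip
{\noindent\bf Proof of Lemma~\ref{lem:stage1}:} We show that one copy earns nearly the optimal revenue, and that any copy which does so sells at nearly the rate $q^*$.

Let $j^*=1+\lfloor\epsilon^{-1}\ln(1/q^*)\rfloor$. Then $j^*\le M$ and $0\le\ln(q_{j^*}/q^*)\le\epsilon\le\rho$. For $t\le m$, let $f_{t,j}$ be the forecast that copy $j$ would return if it were called at time $t$. It is $\G_t$-measurable. In this proof only, write
$$u_{t,j}=f_{t,j}-\ln p^*(X_t),\qquad\xi_t=u_{t,j^*}+\ln(q_{j^*}/q^*),\qquad\langle y_t\rangle=\frac1m\sum_{t=1}^my_t .$$
Consider the following $2M+1$ sequences, each shown with its conditional mean given $\G_t$:
\begin{align}
&M\indic{J_t=j}\frac{p_tY_t}{2\alpha_2}, &&\text{mean }\ \frac{\mu(X_t)(1-\Delta(u_{t,j}))}{2\alpha_2},\label{eq:mrev}\\
&M\indic{J_t=j}\,Y_t, &&\text{mean }\ S(u_{t,j}),\label{eq:msale}\\
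&M\indic{J_t=j^*}\frac{g_t\xi_t-\lambda\xi_t^2}{2L}, &&\text{mean at least }\ \frac{3\lambda\xi_t^2-4bL\epsilon^2}{2L}.\label{eq:msig}
\end{align}
The bound in \eqref{eq:msig} is the first inequality of Lemma~\ref{lem:signal} with $s=0$, because $q_{j^*}/(16bL)\ge4\lambda$ and $q_{j^*}\le1$.

All these variables lie in $[-M,M]$. By the Azuma--Hoeffding inequality, the average of any one sequence differs from the average of its conditional means by more than $\epsilon$ with probability at most $2e^{-m\epsilon^2/(2M^2)}\le1/(3Mn)$. So with probability at least $1-1/n$ no such deviation occurs. We show that $\mathcal E$ then holds.

Definition~\ref{def:cost}, applied to copy $j^*$, bounds the average of the sequence \eqref{eq:msig} by $MD/(2L\lambda m)\le\epsilon/(2L)$. Since $4b\epsilon\le1$, it follows that
$$3\lambda\langle\xi_t^2\rangle\le\epsilon+2L\epsilon+4bL\epsilon^2\le4L\epsilon .$$
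By A\ref{A:peak}, $\langle\Delta(u_{t,j^*})\rangle\le2b\langle\xi_t^2\rangle+2b\epsilon^2\le\left(\frac{8bL}{3\lambda}+\frac12\right)\epsilon$.

Call a copy {\em competitive} if its total revenue is within $4\alpha_2\epsilon m/M$ of the largest, that is, if its average in \eqref{eq:mrev} is within $2\epsilon$ of the largest. A competitive copy $j$ satisfies
$$\alpha_1\langle\Delta(u_{t,j})\rangle\le\langle\mu(X_t)\Delta(u_{t,j})\rangle\le\langle\mu(X_t)\Delta(u_{t,j^*})\rangle+8\alpha_2\epsilon\le\frac{4\alpha_2bL\epsilon}{\lambda},$$
where the last step uses $bL/\lambda\ge64$. By \eqref{eq:tuning} this reads
\begin{equation}\label{eq:competitive}
\langle\Delta(u_{t,j})\rangle\le a\left(\frac{2\rho q_0}{7}\right)^2 .
\end{equation}
In particular, \eqref{eq:competitive} holds for $j=\hat\jmath$.

Next, $|S(u)-q^*|\le3\sqrt{\Delta(u)/a}$ for every $u$. For $|u|>1$ this holds because $\Delta(u)\ge a$. For $|u|\le1$, \eqref{eq:DeltaS} gives $|S(u)-q^*|\le|e^{-u}-1|+\Delta(u)\le2|u|+\Delta(u)$, and both $|u|$ and $\Delta(u)$ are at most $\sqrt{\Delta(u)/a}$.

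Projection onto $[q_0,1]$ does not increase the distance to $q^*$. So \eqref{eq:msale}, Jensen's inequality and \eqref{eq:competitive} give
$$|\bar q-q^*|\le\epsilon+\tfrac67\rho q_0\le\rho q_0 .$$
As $\bar q$ and $q^*$ are both at least $q_0$, this implies $|\ln(\bar q/q^*)|\le\rho$. \qed

\medskip
{\noindent\bf Proof of Lemma~\ref{lem:tracking}:} Given $\G_t$ and $I_t$, the signal $g_t$ has mean $\bar q-e^{I_t\sigma}S(u_t)$. On $\mathcal E$, Lemma~\ref{lem:signal} applies with $q=\bar q$ and $s=I_t\sigma$. Taking expectations in Definition~\ref{def:cost} and using $\lambda\le\bar q/(64bL)$, we obtain
$$\frac D\lambda\ge\E'\sum_{t>m}(g_t\xi_t-\lambda\xi_t^2)\ge\bar q\;\E'\sum_{t>m}\left(\frac{\xi_t^2}{64bL}-\frac{4b\rho}a\Delta(u_t)\right).$$
Multiply by $64bL/\bar q$, which is at most $1/\lambda$. This gives
$$\E'\sum_{t>m}\xi_t^2\le\frac D{\lambda^2}+\frac{256\,b^2L\rho}{a}\,\E'\sum_{t>m}\Delta(u_t).$$
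The last coefficient equals $q_0/(8b)$, so \eqref{eq:sumDelta} finishes the proof. \qed

\medskip
{\noindent\bf Proof of Lemma~\ref{lem:bandit}:} Throughout, $k=t-m$ and $H(P)=\sum_i\sqrt{P_i}$. We begin with the standard bound for Tsallis-INF,
\begin{equation}\label{eq:tsallis}
R-R^{(i)}\le6\,\E'\sum_{t>m}\frac{H(P_t)}{\sqrt k}.
\end{equation}
Let $\Psi_k(B)=\min_P\{P^\intercal B-2\sqrt kH(P)\}$, where $P$ ranges over probability vectors. For $c>0$ and $y\ge0$ we have $cy-2\sqrt{ky}\ge-k/c$, with equality at $y=k/c^2$. Hence
$$\Psi_k(B)\ge-\nu_t-\sum_i\frac{k}{B_i+\nu_t}$$
whenever $B\ge B_t$ coordinatewise. For $B=B_t$ equality holds and $P_t$ is the minimizer. With $c_i=B_{t,i}+\nu_t=\sqrt{k/P_{t,i}}$, we get
\begin{align*}
\Psi_k(B_{t+1})-\Psi_k(B_t)&\ge\sum_i\left(\frac k{c_i}-\frac k{c_i+\hat\ell_{t,i}}\right)\ge P_t^\intercal\hat\ell_t-\frac1{\sqrt k}\sum_iP_{t,i}^{3/2}\hat\ell_{t,i}^{\,2},\\
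\Psi_k(B_t)-\Psi_{k-1}(B_t)&\ge-2\left(\sqrt k-\sqrt{k-1}\right)H(P_t)\ge-\frac{2H(P_t)}{\sqrt k}.
\end{align*}
Sum over $t$, and use $\Psi_0(B_{m+1})=0$ and $\Psi_{n-m}(B_{n+1})\le B_{n+1,i}$. The result is
$$\sum_{t>m}\left(P_t^\intercal\hat\ell_t-\hat\ell_{t,i}\right)\le\sum_{t>m}\frac1{\sqrt k}\Big(2H(P_t)+\sum_jP_{t,j}^{3/2}\hat\ell_{t,j}^{\,2}\Big).$$
Given $\G_t$, the variable $\hat\ell_{t,j}$ has mean $1-\mu(X_t)(1-\Delta(u_{t,j}))/(2\alpha_2)$ and second moment at most $1/P_{t,j}$. So the left side has expectation $(R-R^{(i)})/2$, and \eqref{eq:tsallis} follows.

Next we show that $H(P)$ is small when $P$ is concentrated around any point. Let $\zeta\in\mathbb R$, $v=\sum_iP_i(i-\zeta)^2$ and $y=\sqrt{1+v}\ge1$. The sum of a nonnegative unimodal function over the integers is at most its maximum plus its integral. By the Cauchy--Schwarz inequality,
$$H(P)^2\le\sum_iP_i\left(y^2+(i-\zeta)^2\right)\cdot\sum_{i\in\mathbb Z}\frac1{y^2+(i-\zeta)^2}\le2y^2\left(\frac1{y^2}+\frac\pi y\right)\le9y .$$
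Thus $H(P)\le3(1+v^{1/4})$.

Apply this to $P_t$, choosing $\zeta$ so that $\zeta\sigma$ is the point of $[-\rho,\rho]$ nearest to $\ln p^*(X_t)-f_t$. Call the resulting second moment $v_t$. Every arm satisfies $\sigma|i-\zeta|\le\min\{|u_{t,i}|,1\}$, so A\ref{A:peak} gives
$$a\sigma^2v_t\le\sum_iP_{t,i}\Delta(u_{t,i})=\E[\Delta(u_t)\mid\G_t].$$
By \eqref{eq:sumDelta} and \eqref{eq:tuning}, $\E'\sum_{t>m}v_t\le R/(aq_0\sigma^2)=\Lambda^3\sqrt n\,R$. H\"older's inequality and $\sum_{k\le n}k^{-2/3}\le3n^{1/3}$ now give
$$\E'\sum_{t>m}\frac{v_t^{1/4}}{\sqrt k}\le\left(3n^{1/3}\right)^{3/4}\left(\Lambda^3\sqrt n\,R\right)^{1/4}=3^{3/4}\left(\Lambda\sqrt n\right)^{3/4}R^{1/4}.$$
Substituting in \eqref{eq:tsallis}, and then using Young's inequality $xy\le\frac14x^4+\frac34y^{4/3}$, we conclude that
$$R-R^{(i)}\le36\sqrt n+42\left(\Lambda\sqrt n\right)^{3/4}R^{1/4}\le36\sqrt n+\frac R4+110\Lambda\sqrt n .$$
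The lemma follows because $\Lambda\ge1$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In this appendix $c$ and $C$ denote positive absolute constants whose values may change from line to line.

\medskip
{\noindent\bf The instances.} Let $\Theta=[0,1]^d$, and let the $X_t$ be i.i.d.\ uniform on $\{\pm e_l/2:1\le l\le d\}$, where the $e_l$ are the coordinate vectors. Put $v_0=-\arctan2$. Fix a smooth function $\chi$ with compact support in $(-\pi/2,0)$ such that $\chi(v_0)=0$ and $\chi'(v_0)=1$. For $0\le\eta\le\eta_0$, where $\eta_0$ is a small absolute constant, the map $v\mapsto v+\eta\chi(v)$ is an increasing bijection of $[-\pi/2,0]$. So
$$\P(\ln Z_1\ge v)=G_\eta(v):=\sin^2(v+\eta\chi(v)),\qquad-\pi/2\le v\le0,$$
defines a distribution with support $\mathcal Z=[e^{-\pi/2},1]$. Conditions (S1) and (S2) hold with $\alpha_1=e^{-(\pi+1)/2}$ and $\alpha_2=e^{1/2}$, and so do A\ref{A:noise} and A\ref{A:bounds}.

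Let $K_\eta(v)=\ln F(e^v)=v+\ln G_\eta(v)$ on $(-\pi/2,0)$. We have $K_0''=-2/\sin^2v\le-2$, and $K_\eta-K_0$ is $O(\eta)$ in the $C^2$ norm. For small $\eta_0$, therefore, $K_\eta''\le-1$ throughout, and $|K_\eta''|\le C$ on a fixed neighborhood of $v_0$. Also
$$K_\eta'(v_0)=1+2(1+\eta)\cot v_0=-\eta .$$
Hence the maximizer $v_\eta$ of $K_\eta$ satisfies $c\eta\le v_0-v_\eta\le\eta$, and $cu^2\le\Delta(u)\le Cu^2$ on a fixed neighborhood of $0$. As $\Delta$ is monotone on each side of $0$ and bounded by $1$, A\ref{A:peak} holds with absolute constants $a,b$.

For $(z,\theta)\in\mathcal Z\times\Theta$, the argument of $\Delta$ in \eqref{eq:rDelta} is at most $3$ in absolute value, and its second moment is $\ln^2(z/z^*)+\|\theta-\theta_0\|_2^2/(4d)$. So (S3) holds with $\kappa_1=c/d$ and $\kappa_2=Cd$.

It suffices to prove the two terms of the bound separately.

\medskip
{\noindent\bf The term $\sqrt n$.} Fix $\theta_0$ and let $\eta=\eta_0n^{-1/4}$. Let $\P_0$ and $\P_\eta$ be the laws of the platform's observations and seeds under $G_0$ and $G_\eta$, and let $\mathcal R_0$ and $\mathcal R_\eta$ be the expected regrets. Put $y_t=\ln p_t-\theta_0^\intercal X_t$.

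The functions $G_0$ and $G_\eta$ agree off the support of $\chi$, and on that support they are bounded away from $0$ and $1$. The Kullback--Leibler divergence between the two conditional laws of $Y_t$ is therefore at most
$$C\eta^2\chi(y_t)^2\le C\eta^2\min\{(y_t-v_0)^2,1\}.$$
By the chain rule, \eqref{eq:regret} and A\ref{A:peak}, we get $\mathrm{KL}(\P_0,\P_\eta)\le C\eta^2\mathcal R_0$.

Let $E$ be the event that $y_t\le(v_0+v_\eta)/2$ for at least half of the times $t$. By A\ref{A:peak}, $\mathcal R_0\ge cn\eta^2\P_0(E)$ and $\mathcal R_\eta\ge cn\eta^2\P_\eta(E^c)$. The Bretagnolle--Huber inequality \citep[Lemma 2.6]{Tsy09} gives $\P_0(E)+\P_\eta(E^c)\ge\frac12e^{-\mathrm{KL}(\P_0,\P_\eta)}$. Hence
$$\mathcal R_0+\mathcal R_\eta\ge c\sqrt n\,\exp(-C\mathcal R_0/\sqrt n).$$
Either $\mathcal R_0\ge\sqrt n$, or the right side is at least $c\sqrt n$. In both cases one of the two instances has regret at least $c\sqrt n$.

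\medskip
{\noindent\bf The term $d\ln(en/d)$.} We use the van Trees inequality \citep{GL95} in the following form. Let $\vartheta$ have a continuously differentiable density $\varpi$ on $[0,1]$ that vanishes at both ends. Let the data take finitely many values, with probabilities that are continuously differentiable in $\vartheta$ and Fisher information at most $N$. Then every estimator satisfies
$$\E(\hat\vartheta-\vartheta)^2\ge\Big(N+\int(\varpi')^2/\varpi\Big)^{-1}.$$

Take the residual law $G_0$, extended by $1$ to the left and $0$ to the right. It is continuously differentiable, and $(G_0')^2=4G_0(1-G_0)$. Draw the coordinates of $\theta_0$ independently from $\varpi(y)=2\sin^2(\pi y)$, for which $\int(\varpi')^2/\varpi=4\pi^2$.

Fix $t$ and condition on all covariates and seeds. Say $X_t=\pm e_l/2$, let $\vartheta$ be the $l$th coordinate of $\theta_0$, and condition on the other coordinates as well. Each price is now a function of the earlier responses. Given those responses, $Y_{t'}$ carries Fisher information at most $1$ about $\vartheta$ if $X_{t'}\in\{e_l/2,-e_l/2\}$, and none otherwise. So the information in $(Y_1,\ldots,Y_{t-1})$ is at most the number $N_t$ of such times $t'<t$.

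Let $\hat\vartheta$ be the point of $[0,1]$ nearest to $\pm2(\ln p_t-v_0)$, with the same sign as in $X_t$. Since $u_t=\ln p_t-v_0\mp\vartheta/2$, we have $\min\{|u_t|,1\}\ge|\hat\vartheta-\vartheta|/2$. The van Trees inequality, Jensen's inequality and $\E N_t=(t-1)/d$ give
$$\E\min\{u_t^2,1\}\ge\frac{1}{4\,(4\pi^2+(t-1)/d)} .$$
Now sum over $t$. By \eqref{eq:regret} and A\ref{A:peak}, the regret averaged over the prior is at least
$$\frac{a\alpha_1}{4}\,d\ln\left(1+\frac n{4\pi^2d}\right)\ge c\,d\ln(en/d).$$
Some value of $\theta_0$ has at least this much regret. \qed

\section{Extensions}

\subsection{An optimal price at the end of the support}\label{app:endpoints}

Under (S1)--(S3) with convex $\Theta$, a small change to TRAC covers case (iii) of Proposition~\ref{prop:connection} as well. Add to Stage 1 two more copies, which ignore their signals and post $p_-(X_t)$ and $p_+(X_t)$, and increase $M$ by two. If either new copy is competitive, in the sense of the proof of Lemma~\ref{lem:stage1}, replace Stage 2 by Tsallis-INF with these two pricing rules as its arms. Otherwise proceed as before. We check that the bounds of Theorem~\ref{thm:upper} hold in both cases. We work on the concentration event in the proof of Lemma~\ref{lem:stage1}, whose probability bound does not use A\ref{A:peak}.

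Suppose first that A\ref{A:peak} holds. Since $\Delta(u)=1$ for $u>\ln(z_+/z^*)$, we have $\ln(z_+/z^*)\ge b^{-1/2}$. Next let $\delta=\ln(z^*/z_-)$ and $y=1/(8b)$. Since $F(z_-e^{-y})=e^{-y}F(z_-)$,
$$b(\delta+y)^2\ge\Delta(-\delta-y)\ge1-e^{-y}\ge y/2,$$
and so $\delta\ge1/(8b)$. Both new copies therefore have $\Delta(u_{t,j})\ge a/(64b^2)$ at every time. By \eqref{eq:competitive} neither is competitive, and the proof of Theorem~\ref{thm:upper} goes through unchanged.

Suppose instead that $p^*$ equals $p_-$ or $p_+$, and that the policy is tuned with any $0<a\le1\le b$. By \eqref{eq:mrev}, the copy that posts $p^*$ is competitive. Inequality \eqref{eq:tsallis} holds for any set of arms with prices at most $2\alpha_2$. Here $H(P_t)\le\sqrt2$ and one arm has $R^{(i)}=0$, so $R\le17\sqrt n$. Thus $\E[R_n]\le\alpha_2(17\sqrt n+m+1)$.

\subsection{Other models for the effect of covariates}

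The linearity of $\theta_0^\intercal x$ and the box constraints on $\theta_0$ and $\X$ were used only in Lemma~\ref{lem:cost}. Under A\ref{A:noise}--A\ref{A:peak}, the general bound of Theorem~\ref{thm:upper} therefore applies in other settings. We give three.

{\em Euclidean bounds.} Suppose that $\|x\|_2\le1$ on $\X$ and that $\|\theta_0\|_2\le W$, with $W$ known. With $\tilde x=(1,x)$, each target is $w^\intercal\tilde x$ for some $w$ with $\|w\|_2\le W':=L/2+2W$. In the Newton forecaster, use the Euclidean projection and the gradient step $\tilde w_{k+1}=w_k-\eta g_k\tilde x_k$, where $\eta=W'/\sqrt{8n}$ \citep{Zin03}. Then
$$\|\tilde w_{k+1}-w\|_2^2\le\|\tilde w_k-w\|_2^2-2\eta g_k\xi_k+8\eta^2 .$$
Summing gives $\sum_kg_k\xi_k\le W'\sqrt{8n}$, so the cost is at most $(1+W)\sqrt n$. The regret is $O((1+W)\sqrt n)$ {\em in every dimension}, and a call takes $O(d)$ operations.

{\em Sparsity.} Suppose that $\theta_0$ has at most $d_0\le\min\{d,n\}$ non-zero entries, with $d_0$ known. Let $\Phi$ be the union, over all sets of $d_0$ coordinates, of the nets of Appendix~\ref{app:defs} with $\tau=Ld_0/n$. By Lemma~\ref{lem:cost} the cost is at most $4d_0\ln(ed/d_0)+9d_0\ln(en/d_0)$. The regret is $O(\sqrt n+d_0\log(dn))$, although this policy is not computationally efficient.

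{\em Finite classes.} Suppose that $\theta_0^\intercal x$ is replaced by an unknown member of a known finite class $\mathcal M$ of functions. For each member, the constants whose addition makes it map $\X$ into $\I$ form an interval of length at most $L$, possibly empty. A grid of at most $n+1$ such constants per member gives $\tau=L/n$, and hence cost $4\ln((n+1)|\mathcal M|)+1$. The regret is $O(\sqrt n+\log|\mathcal M|)$.

\end{document}
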